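# Sharp Metric Distortion with One Batch of Pairwise Comparisons per Voter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study elections among $m$ candidates in which every voter answers at most $t$ pairwise comparisons. Ebadian, Halpern, and Micha placed the optimal deterministic metric distortion between $m/t-1$ and $8\lceil (m-1)/t\rceil+1$. Their algorithm adapts each voter's queries to her own answers, and without this ability they obtained $O(m/t+\log m)$. We show that, given enough voters, the optimal distortion is $2m/t\pm O(1)$, and that it is attained in a single pass in which each voter receives all of her queries at once. Such algorithms achieve distortion $O(1+m/t)$ with only $O(m/t+\log\log m)$ voters, which is best possible for $t\le m$. We also show that the optimal distortion is $\Theta(1+m^2/t^2)$ when a voter's queries cannot depend on other voters. This closes both gaps left by the earlier work.

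## 1 Introduction

Platforms that collect public opinion, and pipelines that collect human feedback for language models, have more alternatives than any participant can review. Each participant makes a few comparisons and leaves. The designer must decide which comparisons to show.

Ebadian et al. [2024] formalized this task using metric distortion. Their main theorem says that $t$ comparisons per voter yield distortion $\Theta(m/t)$ for $t<m$, even if each voter is met only once. Their algorithm interviews each voter: it finds her best or worst candidate in a set by choosing each question after hearing the previous answer. A questionnaire fixed when the voter arrives is easier to deploy, but their guarantee for questionnaires loses an additive $\log m$. They asked whether this loss is necessary, and how long a questionnaire must be to give constant distortion. We address the following questions.

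*What distortion can $t$ comparisons per voter guarantee, beyond its order of magnitude? Does attaining it require reacting to a voter's own answers?*

### 1.1 Our approach and results

Our main result determines the optimal distortion up to an additive constant. Every algorithm has distortion at least $2(m-1)/t-1$ (Section 3.1). With enough voters, a single pass of questionnaires achieves $2m/t+O(1)$ (Section 3.2). In particular, constant distortion needs questionnaires of length $\Theta(m)$, where the previous bounds were $\Omega(m)$ and $O(m^2)$.

The algorithm has two stages. The first is a round-robin tournament in which candidates have a fixed number of lives. It wastes almost no comparisons, which gives the leading constant 2. The second simulates Plurality Veto. A short questionnaire cannot find a voter's favorite, so we use a *proxy* for it, chosen by a potential function. A single proxy may be a poor guess, but the proxies as a whole behave like true favorites.

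In Section 4, we show that the number of voters we need for distortion $O(m/t)$ is optimal. We also remove the factor $\log^2t$ from the known bound for algorithms that query voters independently. Table 1 collects the results.

| Inter-agent adaptive | Intra-agent adaptive | Ebadian et al. [2024] | This paper |
|---|---|---|---|
| Yes | Yes | $m/t-1$ to $8\lceil (m-1)/t\rceil+1$ | $2m/t\pm O(1)$ |
| Yes | No | $\Omega(m/t)$, $O(m/t+\log m)$ | $2m/t\pm O(1)$ |
| No | Yes | $\Omega(m^2/t^2)$, $O(m^2\log^2t/t^2)$ | $\Theta(m^2/t^2)$ |
| No | No | $\Theta(m^2/t)$ | (already tight) |

Table 1: Optimal deterministic distortion for $t\le m$ and sufficiently many voters.

### 1.2 Related Work

The model and the open questions are due to Ebadian et al. [2024]. We reuse two of their ideas: giving the two phases of Plurality Veto to different voters, and chaining eliminations made by disjoint groups of voters. Earlier, Anagnostides et al. [2022a] obtained distortion $O(\log m)$ from $m-1$ majority comparisons. Frank and Peters [2026] recently obtained distortion $2+\sqrt5$ with $O(m)$ comparisons per voter, using two passes and both kinds of adaptivity. Chen et al. [2026] trade rounds against communicated bits, allowing repeated access to voters. Neither of these recent results covers the restricted settings of Table 1.

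With complete rankings, the optimal distortion is 3 [Anshelevich et al., 2018; Gkatzelis et al., 2020], and Plurality Veto attains it [Kizilkaya and Kempe, 2022]. Our certificates of low distortion are related to the flows of Kempe [2020] and the threshold integrals of Charikar et al. [2024]. Section 4.2 coarsens a Bucklin-type rule. Such rules are known to have constant distortion on complete rankings [Anagnostides et al., 2022b; Frank and Peters, 2026].

Several tools come from outside voting. Elimination after a fixed number of losses is classical in fault-tolerant selection [Ravikumar et al., 1987]. The proxy procedure is an approachability argument [Blackwell, 1956] with the hyperbolic cosine potential of Spencer [1977]. Appendix B uses growing groups, as in Valiant [1975]. It also uses the fact that few nonadaptive comparisons can imply many others by transitivity, as in Bollobás and Brightwell [1987] and Alon and Azar [1989].

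## 2 Model

We write $\log$ for $\log_2$, and $e_c$ for the unit vector with coordinate $c$ equal to one.

**Metric Voting.** A set $V$ of $n$ voters and a set $C$ of $m\ge2$ candidates lie in a pseudometric space with distance $d$. Voter $i$ has a strict ranking $\succ_i$ such that $a\succ_i b$ implies $d(i,a)\le d(i,b)$. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. The cost of a candidate is $\mathrm{cost}(c)=\sum_i d(i,c)$.

**Queries and Distortion.** A query asks one voter which of two candidates she prefers. A *$t$-query algorithm* asks each voter at most $t\ge 1$ queries and returns a candidate. All algorithms are deterministic, and we do not restrict their running time. For given $n$ and $m$, an algorithm's *distortion* is the supremum, over instances, of the cost of its output divided by the minimum cost. Throughout,
$$K=\lceil m/t\rceil,\qquad \lambda=\lceil\log\log(4m)\rceil\ge2 .$$

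### 2.1 Algorithm Restrictions

**Batch algorithms.** A *batch* algorithm visits the voters once, in order. It fixes all queries to a voter before she answers any, using only the answers of earlier voters. In the terminology of Ebadian et al. [2024], it is single-pass and intra-agent nonadaptive.

**Inter-agent nonadaptive algorithms.** Here a voter's queries may depend on her own earlier answers, but on no one else's.

## 3 $t$-Query Algorithms

### 3.1 Lower Bound

Ebadian et al. [2024] look for a candidate who is rarely queried. Looking instead for one who rarely *loses* gains a factor of two.

**Theorem 1.** *For every $n$, every $t$-query algorithm has distortion at least $2(m-1)/t-1$.*

*Proof.* Run the algorithm on any profile, and let $a$ be its output. Each query has one loser, so some $b\ne a$ loses at most $nt/(m-1)$ queries. Let $S$ be the set of voters who answered those queries. Move $b$ to the top of the ranking of every voter outside $S$. No answer changes, so the output is still $a$.

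On the real line, put $b$ and $V\setminus S$ at $0$, put $S$ at $1$, and put all other candidates at $2$. This metric is consistent with the new profile. We have $\mathrm{cost}(b)=|S|\le nt/(m-1)$ and $\mathrm{cost}(a)=2n-|S|$, which gives the bound. (If $S=\emptyset$, the distortion is infinite.) ∎

### 3.2 A Matching Upper Bound

**Theorem 2.** *There is an absolute constant $\kappa$ such that, for all $m$ and $t$, there are $t$-query batch algorithms with*

*(a) distortion at most $\kappa K$ whenever $n\ge\kappa(K+\lambda)$;*

*(b) distortion at most $2m/t+\kappa$ whenever $n\ge\kappa K(K^2+\lambda)$.*

We first set up a way to account for discarded candidates. We then treat the case where $t$ and $n$ are large multiples of $m$, and finally the general case.

Fix an optimal candidate $o$. Let $x(c)=d(c,o)$ and $w_i=2d(i,o)$. For $A\subseteq C$ and $U\subseteq V$, let $x(A)=\min_{c\in A}x(c)$ and $w(U)=\sum_{i\in U}w_i$. If $c\succeq_i c'$, then
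$$d(c,o)\le d(c,i)+d(i,o)\le d(c',i)+d(i,o)\le d(c',o)+2d(i,o).$$
Thus
$$c\succeq_i c'\quad\Longrightarrow\quad x(c)-x(c')\le w_i. \tag{1}$$

When $\Delta=x(a)-x(b)>0$, the *truncation* of $x$ between $b$ and $a$ is
$$y(c)=\min\{\Delta,\max\{0,x(c)-x(b)\}\}.$$
It takes values in $[0,\Delta]$, with $y(b)=0$ and $y(a)=\Delta$. As a nondecreasing 1-Lipschitz function of $x$, it also satisfies (1).

**Definition 1 ($\varphi$-reduction).** *Let $\varphi>0$. A procedure that takes $A\subseteq C$, queries voters in $U$, and returns a nonempty $A'\subseteq A$ is a $\varphi$-reduction if, on every instance,*
$$\varphi\,\bigl(x(A')-x(A)\bigr)\le w(U).$$

A $\varphi$-reduction is also a $\varphi'$-reduction for every $\varphi'\le\varphi$. The parameter plays the role of the number of disjoint voter paths in Ebadian et al. [2024].

**Lemma 1.**

*(i) Successive $\varphi$-reductions using disjoint sets of voters form a $\varphi$-reduction.*

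*(ii) Applying $\varphi$-reductions to the parts of a partition of $A$, with shared voters, and returning the union of their outputs is a $\varphi$-reduction.*

*(iii) A $\varphi$-reduction from $C$ to a single candidate has distortion at most $1+2n/\varphi$.*

*Proof.* For (i), add the inequalities. For (ii), use the inequality of a part containing a minimizer of $x$ on $A$. For (iii), we have $x(C)=0$, so the output $a$ satisfies $\varphi x(a)\le w(V)=2\,\mathrm{cost}(o)$. Now use $\mathrm{cost}(a)\le\mathrm{cost}(o)+n\,x(a)$. ∎

Both compositions preserve the batch property. In (ii), a voter's batch is the union of her batches from the parts.

Our first example is the standard majority argument. Recall that every tournament has a *king*, a vertex that reaches all others in at most two steps.

**Lemma 2.** *Any $g$ candidates have a batch $\varphi$-reduction to one candidate with $4\varphi$ voters and $\binom g2$ queries per voter, for every integer $\varphi\ge1$.*

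*Proof.* Ask every voter about every pair, orient each pair by majority (breaking ties arbitrarily), and return a king. By (1), each edge $c\to c'$ satisfies $2\varphi(x(c)-x(c'))\le w(U)$. Add these inequalities along a path of at most two edges from the king to a minimizer of $x$. ∎

#### Warm-up Case: $t$ and $n$ Large Multiples of $m$

The next lemma describes what one questionnaire can do. Suppose each candidate $b$ has a weight $\omega_b$ and assigns a score $g_b(c)$ to every candidate $c$. We want to point each $b$ to candidates that the voter likes at least as much as $b$. Pointing everyone to her favorite would give a weighted score of at least $\min_c\sum_b\omega_bg_b(c)$. A linear number of queries does almost as well.

**Lemma 3.** *For each $\eta\in(0,1/7)$ there is $\beta(\eta)=O(\eta^{-2}\log(1/\eta))$ with the following property. Let $\omega$ be a probability vector on $B\subseteq C$, let $g_b\in[-1,1]^B$ for $b\in B$, and put $G=\sum_b\omega_bg_b$. There is a batch of at most $\beta(\eta)|B|$ queries whose answers, under any ranking $\succ$, determine probability vectors $p_b$ supported on $\{c\in B:c\succeq b\}$ such that*
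$$\sum_{b\in B}\omega_b\langle g_b,p_b\rangle\ge\min_{c\in B}G(c)-\eta .$$

The proof is in Appendix A. By applying the lemma to successive voters, we make all candidates point, in aggregate, to nearly the same multiset.

**Lemma 4 (Proxies).** *Let $\eta\in(0,1/7)$, $|A|=M$, and $R\ge M/\eta^2$. Voters $1,\dots,R$ arrive in order. Just before voter $i$ arrives we are given a nonempty set $A_i$, possibly depending on the past, with $A\supseteq A_1\supseteq\dots\supseteq A_R$.*

*Using one batch of at most $\beta(\eta)M$ queries to voter $i$, we can choose a proxy $c_i\in A_i$ and, for each $b\in A_i$, a probability vector $p_{i,b}$ supported on $\{c\in A_i:c\succeq_i b\}$, so that*
$$\Bigl\|\sum_{i=1}^R(e_{c_i}-p_{i,b})\Bigr\|_1\le7\eta R\qquad\text{for every }b\in A_R.$$

*Proof.* For $z\in\mathbb R^A$, define
$$\Psi(z)=\prod_{c\in A}\cosh(\eta z(c))=\mathbb E_\xi\, e^{\eta\langle\xi,z\rangle},$$
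where $\xi$ is uniform on $\{-1,1\}^A$.

When voter $i$ arrives, let $z_b=\sum_{k<i}(e_{c_k}-p_{k,b})$ for $b\in A_i$, and let $\Phi_i=\sum_{b\in A_i}\Psi(z_b)$. Apply Lemma 3 to $B=A_i$ with
$$\omega_b=\Psi(z_b)/\Phi_i,\qquad g_b(c)=\tanh(\eta z_b(c)).$$
Let $p_{i,b}$ be the resulting vectors, and let $c_i$ minimize $G$ on $A_i$. With $\delta_b=e_{c_i}-p_{i,b}$, Lemma 3 says that $\sum_b\omega_b\langle g_b,\delta_b\rangle\le\eta$.

We have $|\langle\xi,\delta_b\rangle|\le2$, and $e^s\le1+s+s^2$ for $|s|\le1$. Also, $\mathbb E_\xi[\xi(c)e^{\eta\langle\xi,z\rangle}]=\Psi(z)\tanh(\eta z(c))$. Therefore
$$\Psi(z_b+\delta_b)\le\Psi(z_b)\bigl(1+\eta\langle g_b,\delta_b\rangle+4\eta^2\bigr).$$
The sum of the right-hand sides over $b\in A_i$ is at most $(1+5\eta^2)\Phi_i$. Passing to $A_{i+1}$ only deletes positive terms, and $\Phi_1\le M$. Hence the final vector $z$ of any $b\in A_R$ satisfies
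$$2^{-M}e^{\eta\|z\|_1}\le\Psi(z)\le Me^{5\eta^2R}.$$
Taking logarithms gives $\eta\|z\|_1\le2M+5\eta^2R\le7\eta^2R$. ∎

Lemma 4 holds for arbitrary rankings, so we may also apply it to the reversed rankings.

**Algorithm Description.** Algorithm 1 is the single-pass Plurality Veto of Ebadian et al. [2024], with proxies in place of best and worst candidates.

> **Algorithm 1: Proxy Veto** (candidates $A$; disjoint voter sets $U_1,U_2$ of size $R$)
>
> 1. Run Lemma 4 on $U_1$ with every $A_i=A$. Give one point to each voter's proxy.
> 2. Run Lemma 4 afresh on the reversed rankings of $U_2$, where $A_i$ is the set of candidates who still hold a point. Take one point from each voter's proxy.
> 3. Return the candidate who held the last point.

**Distortion Analysis.**

**Lemma 5.** *If $R\ge|A|/\eta^2$, Algorithm 1 is a batch $(1-7\eta)R$-reduction with $2R$ voters and at most $\beta(\eta)|A|$ queries per voter.*

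*Proof.* Let $a$ be the output, and let $b$ minimize $x$ on $A$. We may assume $\Delta=x(a)-x(b)>0$. Let $y$ be the truncation between $b$ and $a$.

Candidate $a$ belongs to every set $A_i$ of the second phase, so we can define
$$P=\sum_{i\in U_1}p_{i,b},\qquad P'=\sum_{i\in U_2}p_{i,a}.$$
For $i\in U_1$, the support of $p_{i,b}$ consists of candidates $c\succeq_i b$, for which $y(c)\le w_i$. For $i\in U_2$, the support of $p_{i,a}$ consists of candidates $c\preceq_i a$, for which $y(c)\ge\Delta-w_i$. Thus
$$\langle y,P'-P\rangle\ge R\Delta-w(U_1\cup U_2).$$

Every point awarded is later removed, so the two phases have the same multiset of proxies. Lemma 4 then gives $\|P'-P\|_1\le14\eta R$. The entries of $P'-P$ sum to zero and $0\le y\le\Delta$, so $\langle y,P'-P\rangle\le7\eta R\Delta$. Combining the two bounds gives $(1-7\eta)R\Delta\le w(U_1\cup U_2)$. ∎

Take $A=C$, $R=\lfloor n/2\rfloor$, and $\eta$ small. Lemma 1 gives distortion at most $1+(4+2\eta^2)/(1-7\eta)$, which nearly matches the bound of 5 known for the adaptive version.

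**Corollary 1.** *For every $\varepsilon>0$ there is $\kappa_\varepsilon$ such that, whenever $t,n\ge\kappa_\varepsilon m$, some $t$-query batch algorithm has distortion at most $5+\varepsilon$.*

#### General Case

Algorithm 1 needs more voters than candidates. The next lemma, proved in Appendix B, lowers this requirement to $O(\log\log m)$ voters.

**Lemma 6.** *There is an absolute integer constant $\gamma\ge1$ such that, for $t\le m$ and every integer $\varphi\ge\lambda$, any set of at most $t$ candidates has a $t$-query batch $\varphi$-reduction to one candidate with at most $\gamma\varphi$ voters.*

It remains to get from $m$ candidates to $t$. A majority duel may spend about $2\varphi$ comparisons to obtain $\varphi$ that point the same way. To match Theorem 1, we can afford only about $\varphi$ comparisons per eliminated candidate.

**Algorithm Description.** Algorithm 2 spreads the comparisons evenly over all pairs, so that losses to different opponents accumulate. We call each comparison a *game*.

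> **Algorithm 2: Round-Robin with Lives** (a set $A$ of $M$ candidates; an integer $\varphi\ge1$)
>
> 1. Give every candidate $L=\varphi+M$ lives, and fix a cyclic order of all pairs.
> 2. Cycle through the pairs. If both members of the current pair have a life left, ask a new voter to compare them, and take one life from the loser.
> 3. Stop when only one candidate has a life left, and return that candidate.

**Distortion Analysis.** The concern is that a set of candidates might eliminate one another while rarely losing to anyone else. The even schedule prevents this.

**Lemma 7.** *Algorithm 2 is a 1-query batch $\varphi$-reduction with at most $M(\varphi+M)$ voters.*

*Proof.* Every game costs one of the $ML$ lives, which bounds the number of voters. Let $a$ be the output. We claim that, for every nonempty $S\subseteq A\setminus\{a\}$, at least $\varphi$ games have their loser in $S$ and their winner outside $S$.

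Let $N(c,c')$ count the games between $c$ and $c'$. Put $s=|S|$ and $\tau=\sum_{c\in S}N(a,c)$. Take distinct $c,c'\in S$. Between two consecutive games of $\{c,c'\}$, the cycle passes the pair $\{a,c\}$ while both of its members are alive. Hence $N(c,c')\le N(a,c)+1$, and likewise $N(c,c')\le N(a,c')+1$. The number of games inside $S$ is therefore at most
$$\sum_{\{c,c'\}\subseteq S}\left(\frac{N(a,c)+N(a,c')}{2}+1\right)=\frac{(s-1)(\tau+s)}{2}.$$

- If $\tau+s\le2L$, there are at most $(s-1)L$ games inside $S$. Its members lose $sL$ games in total, so they lose at least $L\ge\varphi$ to outsiders.
- If $\tau+s>2L$, recall that $a$ loses fewer than $L$ games. So $a$ wins more than $\tau-L>L-s\ge\varphi$ games against $S$.

This proves the claim. For $x(A)\le\theta<x(a)$, apply it to $S=\{c\in A:x(c)\le\theta\}$. At least $\varphi$ games satisfy $x(\text{loser})\le\theta<x(\text{winner})$. Integrating over $\theta$ gives
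$$\varphi\,(x(a)-x(A))\le\sum_{\text{games}}\max\{0,\,x(\text{winner})-x(\text{loser})\}\le w(U).$$
The last step uses (1) and the fact that different games have different voters. ∎

*Proof of Theorem 2.* If $t>m$, replace $t$ by $m$, which leaves $K=1$ unchanged. Partition $C$ into $t$ nonempty blocks of size at most $K$.

In the first stage, we reduce all blocks in parallel to one candidate each, asking each voter at most one query per block. In the second stage, we apply Lemma 6 with parameter $\varphi+\lambda$ to the $t$ survivors, using at most $\gamma(\varphi+\lambda)$ new voters. If the first stage is a $\varphi$-reduction, Lemma 1 bounds the distortion by $1+2n/\varphi$.

(a) In each block, eliminate the candidates one at a time, using Lemma 2 with $g=2$. The two stages use at most $(4K+\gamma)\varphi+\gamma\lambda$ voters. Set
$$\varphi=\left\lfloor \frac{n}{2(4K+\gamma)}\right\rfloor.$$
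For large enough $\kappa$, we have $\varphi\ge1$ and $\gamma\lambda\le n/2$, so there are enough voters. The distortion is at most $1+8(4K+\gamma)\le\kappa K$.

(b) In each block, run Algorithm 2. The two stages use at most $(K+\gamma)\varphi+K^2+\gamma\lambda$ voters, so we may set
$$\varphi=\left\lfloor\frac{n-K^2-\gamma\lambda}{K+\gamma}\right\rfloor .$$
For large enough $\kappa$, we have $K^2+\gamma\lambda+K+\gamma\le n/(2K)$. Then $\varphi\ge n(1-\frac1{2K})/(K+\gamma)>0$, and
$$\frac n\varphi\le(K+\gamma)\Bigl(1+\frac1K\Bigr)\le K+2\gamma+1 .$$
The distortion is at most $2K+4\gamma+3$. For the original value of $t$, this is at most $2m/t+4\gamma+5$. ∎

## 4 Algorithms with Adaptivity Constraints

### 4.1 Intra-Agent Nonadaptive Algorithms

Theorems 1 and 2 settle this setting for large electorates. The number of voters in Theorem 2(a) is also optimal up to a constant factor.

**Proposition 1.** *For $t\le m$, a $t$-query batch algorithm with finite distortion needs $\Omega(m/t+\log\log m)$ voters.*

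*Proof.* Suppose all voters share an unknown ranking. Place them and their favorite at $0$, and all other candidates at $1$. The algorithm must return the favorite, so it finds the maximum of $m$ elements in $n$ rounds of at most $t$ comparisons each. Every other element must lose a comparison, so $nt\ge m-1$. Moreover, Valiant [1975] proved that deterministic maximum finding with at most $m$ comparisons per round takes $\Omega(\log\log m)$ rounds. ∎

The $O(m/t+\log m)$ bound of Ebadian et al. [2024] assumes $t<m$ and $n\ge m/t+\lceil\log t\rceil$. Distortion $O(m/t)$ is now achievable throughout that range. Indeed, if such an $n$ is below $\kappa(K+\lambda)$, then $\log m\le\log t+\log K=O(K+\lambda)$. This forces $\log m=O(K)$, so their bound is already $O(m/t)$ in that case.

### 4.2 Inter-Agent Nonadaptive Algorithms

Ebadian et al. [2024, Theorem 5] prove that every inter-agent nonadaptive $t$-query algorithm has distortion $\Omega(m^2/t^2)$. We match this bound.

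**Theorem 3.** *There is an absolute constant $\kappa'$ such that, for $n\ge\kappa'K^2$, some inter-agent nonadaptive $t$-query algorithm has distortion at most $\kappa'K^2$.*

Their algorithm has each voter sort the union of two blocks of candidates, and the logarithms come from sorting. We keep the blocks but learn ranks only up to a factor of two.

**Algorithm Description.** Let $A$ be a set of $M$ candidates and $U$ a set of $R\ge1$ voters. Let $T_i(k)$ be voter $i$'s top $k$ candidates in $A$, with $T_i(k)=A$ for $k\ge M$. We find these sets for all $k\in\{1,2,4,\dots\}$ by extracting $T_i(k)$ from $T_i(2k)$ with linear-time selection [Blum et al., 1973]. The sizes decrease geometrically, so each voter answers at most $\alpha M$ queries, for an absolute integer constant $\alpha$. Her queries do not depend on other voters.

Let $q_k(c)$ be the fraction of voters $i\in U$ with $c\in T_i(k)$. Take the least $k\in\{1,2,4,\dots\}$ for which some $a$ has $q_k(a)\ge1/4$, and return such an $a$.

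**Distortion Analysis.**

**Lemma 8.** *This procedure is an $(R/12)$-reduction.*

*Proof.* Let $b$ minimize $x$ on $A$. Assume $\Delta=x(a)-x(b)>0$, and let $y$ be the truncation between $b$ and $a$. With $\bar w=w(U)/R$, we must show $\Delta\le12\bar w$.

At least $R/4$ voters have $a$ among their top $k$, so one of them, say $v$, has $w_v\le4\bar w$. If $k=1$, then $a\succeq_v b$, and $\Delta\le4\bar w$.

Otherwise, let $j=k/2$. By minimality, $q_j(c)<1/4$ for all $c$. In particular $j<M$, and $\pi=q_j/j$ is a probability vector with entries below $1/(4j)$.

We can sample from $\pi$ by choosing a uniform voter $i$ and then a uniform member of $T_i(j)$. If $b\notin T_i(j)$, then $y\le w_i$ on $T_i(j)$. Fewer than a quarter of the voters have $b\in T_i(j)$. Hence
$$\langle\pi,y\rangle\le\bar w+\Delta/4 .$$
On the other hand, $\pi(T_v(k))\le1/2$, and every $c\in A\setminus T_v(k)$ has $y(c)\ge\Delta-w_v$. Since $y\ge0$,
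$$\langle\pi,y\rangle\ge(\Delta-4\bar w)/2 .$$
Together these give $\Delta\le12\bar w$. ∎

*Proof of Theorem 3.* Let $\ell=\max\{1,\lfloor t/(2\alpha)\rfloor\}$. Partition $C$ into $J=\lceil m/\ell\rceil\le4\alpha K$ blocks $C_1,\dots,C_J$ of size at most $\ell$. For each unordered pair of indices $p,q$, including $p=q$, reserve a separate set $U_{pq}$ of $R=\lfloor n/J^2\rfloor$ voters. For large enough $\kappa'$, we have $R\ge1$.

Run the procedure above on $C_p\cup C_q$ with the voters $U_{pq}$, and call its output $a_{pq}$. Each voter answers at most $t$ queries. (If $\ell=1$, one query suffices.)

Form a tournament on the blocks, with $p\to q$ if $a_{pq}\in C_p$. By Lemma 8, such an edge satisfies
$$x(C_p)\le x(a_{pq})\le x(C_q)+12\,w(U_{pq})/R .$$
Choose a king $p$ and return $a_{pp}$. Lemma 8 also gives $x(a_{pp})\le x(C_p)+12\,w(U_{pp})/R$.

Follow a shortest path from $p$ to the block containing $o$. The voter sets involved are disjoint, so $x(a_{pp})\le12\,w(V)/R$. By Lemma 1(iii), the distortion is at most $1+24n/R\le1+48J^2=O(K^2)$. ∎

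## 5 Discussion

The optimal distortion is now known up to a constant factor in all four adaptivity settings, and up to an additive constant in two of them. In large electorates, once queries may depend on earlier voters, adapting them to the current voter improves the distortion by at most an additive constant.

We have not optimized $\kappa$. It is large, so the explicit bound for the adaptive algorithm of Ebadian et al. [2024] remains numerically better when $m/t$ is small. We do not know whether the $K^3$ term in Theorem 2(b) is necessary, or whether the $5+\varepsilon$ of Corollary 1 can be lowered to $3+\varepsilon$. The leading constants for inter-agent nonadaptive algorithms also remain open.

## References

N. Alon and Y. Azar. Finding an approximate maximum. *SIAM Journal on Computing*, 18(2):258–267, 1989.

I. Anagnostides, D. Fotakis, and P. Patsilinakos. Metric-distortion bounds under limited information. *Journal of Artificial Intelligence Research*, 74:1449–1483, 2022a.

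I. Anagnostides, D. Fotakis, and P. Patsilinakos. Dimensionality and coordination in voting: The distortion of STV. In *AAAI*, 2022b.

E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence*, 264:27–51, 2018.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

B. Bollobás and G. Brightwell. Graphs whose every transitive orientation contains almost every relation. *Israel Journal of Mathematics*, 59(1):112–128, 1987.

M. Charikar, P. Ramakrishnan, K. Wang, and H. Wu. Breaking the metric voting distortion barrier. *Journal of the ACM*, 71(6), 2024.

G. Chen, Y. Cheng, and A. Wang. Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456, 2026.

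S. Ebadian, D. Halpern, and E. Micha. Metric distortion with elicited pairwise comparisons. In *IJCAI*, pages 2791–2798, 2024.

F. Frank and J. Peters. A constant metric distortion protocol for approval voting given plurality polls. arXiv:2608.28340, 2026.

V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. In *FOCS*, pages 1427–1438, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

D. Kempe. An analysis framework for metric voting based on LP duality. In *AAAI*, pages 2079–2086, 2020.

F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In *IJCAI*, pages 349–355, 2022.

B. Ravikumar, K. Ganesan, and K. B. Lakshmanan. On selecting the largest element in spite of erroneous information. In *STACS*, 1987.

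J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23(1):68–74, 1977.

L. G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 4(3):348–355, 1975.

## Appendix

### A Proof of Lemma 3

We use the following inequality of Hoeffding [1963]. A sum of $k$ numbers sampled without replacement from a finite population in $[-3,3]$ falls at least $s$ below its mean with probability at most $\exp(-s^2/(18k))$.

Choose an integer $D=O(\eta^{-2}\log(1/\eta))$ with
$$4/D+4De^{-\eta^2D/162}\le2\eta/3,$$
and set $\beta(\eta)=2D$. Let $G^*=\min_{c\in B}G(c)$. If $|B|\le D$, ask about all pairs and let every $p_b$ be the point mass on the voter's favorite in $B$. From now on, assume $|B|>D$.

**Copies.** Make $\lfloor|B|\omega_b\rfloor+1$ copies of each $b$. Add fewer than $D$ further copies so that the total number $N$ is divisible by $D$. Then $N\le3|B|$, and the number $k_b$ of copies of $b$ exceeds $|B|\omega_b$.

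Write $b(s)$ for the candidate of which $s$ is a copy, and define
$$h(s,c)=\frac{N\omega_{b(s)}}{k_{b(s)}}\,g_{b(s)}(c)\in[-3,3].$$
For each $c$, the average of $h(s,c)$ over all copies $s$ is $G(c)\in[-1,1]$. For a set $T$ of $D$ copies, let
$$\mathrm{val}(T)=\min_{s'\in T}\frac1D\sum_{s\in T}h(s,b(s')).$$

**A good partition.** Sample $T=\{s_1,\dots,s_D\}$ uniformly without replacement. Condition on $s_1$, and put $c=b(s_1)$. The conditional mean of $\sum_{s\in T}h(s,c)$ is
$$DG(c)+\bigl(h(s_1,c)-G(c)\bigr)\Bigl(1-\frac{D-1}{N-1}\Bigr)\ge DG^*-4 .$$
By Hoeffding's inequality, the sum falls at least $\eta D/3$ below this mean with probability at most $e^{-\eta^2D/162}$.

The same argument applies to each of the $D$ positions. So, except with probability at most $De^{-\eta^2D/162}$, we have $\mathrm{val}(T)\ge G^*-4/D-\eta/3$. We always have $\mathrm{val}(T)\ge-3\ge G^*-4$. By the choice of $D$, it follows that $\mathbb E\,\mathrm{val}(T)\ge G^*-\eta$.

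In a uniformly random partition of the copies into groups of size $D$, each group is distributed like $T$. Hence some partition has average value at least $G^*-\eta$. Fix the lexicographically first such partition. It does not depend on the voter's ranking.

**The batch.** Ask about every two distinct candidates that have copies in a common group. This takes at most $N(D-1)/2\le2D|B|$ queries. The answers reveal the voter's favorite candidate $f_T$ among those represented in each group $T$.

Let $p_b$ be the distribution of $f_T$, where $T$ is the group of a uniformly chosen copy of $b$. Every candidate in its support is ranked at least as high as $b$. Finally,
$$\sum_b\omega_b\langle g_b,p_b\rangle=\frac1N\sum_T\sum_{s\in T}h(s,f_T)\ge\frac DN\sum_T\mathrm{val}(T)\ge G^*-\eta .\qquad∎$$

### B Proof of Lemma 6

Running Algorithm 1 on small groups shrinks the candidate set by a factor of $\varphi$ with $O(\varphi)$ voters. This leaves a surplus of queries per candidate. We show that such a surplus can be increased exponentially with another $O(\varphi)$ voters. Since $\varphi\ge\log\log t$, two such steps suffice.

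**Lemma 9 (Grid).** *Let $r\ge2$ and $j\ge1$ be integers. On $r^{2j}$ candidates, there is a batch of at most $jr^2\cdot r^{2j}$ queries with the following property. Under any ranking, for all but at most a $2j/r$ fraction of the candidates $b$, the answers imply $c\succeq b$ for at least $r^j/2$ candidates $c$.*

*Proof.* Identify the candidates with $\{1,\dots,r^2\}^j$, and ask about all pairs that differ in exactly one coordinate. The answers sort every axis-parallel line.

For $0\le s<r$, let $\rho_{\ell,s}$ move each candidate $s$ places toward the top of its sorted line in direction $\ell$, wrapping around cyclically. This is a permutation, and it wraps for at most a $1/r$ fraction of the candidates.

For $\mathbf s\in\{0,\dots,r-1\}^j$, walk from $b$ by applying $\rho_{1,s_1},\dots,\rho_{j,s_j}$ in turn. All steps are permutations, so for fixed $\mathbf s$, at most a $j/r$ fraction of the starting points ever wrap. By Markov's inequality, at most a $2j/r$ fraction of the starting points wrap for more than half of the vectors $\mathbf s$.

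A walk from $b$ that never wraps ends at a candidate $c$ for which the answers imply $c\succeq b$. Distinct vectors give distinct endpoints: if two vectors first differ in position $\ell$, their walks have different $\ell$th coordinates from step $\ell$ onward. ∎

**Lemma 10 (Sifting).** *Let $t\le m$, let $\varphi\ge\lambda$ be an integer, and let $2\le F\le t^{1/13}$. Put $u(F)=20\varphi\lceil\log F\rceil$. Any set $A$ of at most $t/u(F)^6$ candidates has a $t$-query batch $\varphi$-reduction to at most $t/F$ candidates with at most $5\varphi$ voters.*

*Proof.* Write $u=u(F)$ and $M=t/u^6$. If $F\le u^6$, return $A$. Assume from now on that $F>u^6$.

**Parameters.** Let $j=2^h$ be the least power of two with $u^j\ge F$. Then $j\ge8$ and $u^j<F^2$. Hence $j\le\log F$ and $h\le\log\log F\le\varphi$. Put $R=\varphi+4h\le5\varphi$ and $Q=u^{2j}$. We have
$$4Rj\le u,\qquad Q^3\le F^{12}\le t/F\le M. \tag{2}$$
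For $0\le k\le h$, let $r_k=u^{2^{k+1}}$ and $j_k=j/2^k$. Then $r_k^{j_k}=Q$, so the grid with parameters $(r_k,j_k)$ has $Q^2$ candidates. Note that $r_0=u^2$ and $r_h=Q$.

**Procedure.** Start with $A'=\emptyset$, and give each candidate of $A$ a counter equal to $0$. For each of $R$ voters, do the following.

1. For each $f\in\{0,\dots,4h-1\}$, split the candidates of $A\setminus A'$ with counter $f$ into groups of size $Q^2$. Move the fewer than $Q^2$ leftover candidates into $A'$.
2. On each group with counter $f$, use the queries of Lemma 9 with parameters $(r_k,j_k)$, where $k=\lfloor f/4\rfloor$. Ask all these queries in one batch.
3. A candidate $b$ in a group *passes* if the answers imply $c\succeq b$ for at least $Q/2$ candidates $c$. These candidates form a *witness set* for $b$. Otherwise, increase the counter of $b$ by one. If it reaches $4h$, move $b$ into $A'$.

Every candidate still outside $A'$ has now passed with at least $R-4h=\varphi$ voters. For each such candidate, select witness sets from $\varphi$ different voters. Add to $A'$ a smallest set $H\subseteq A$ that meets all selected witness sets, and return $A'$.

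**Reduction property.** Let $b$ minimize $x$ on $A$. If $b\in A'$, then $x(A')=x(A)$. Otherwise, for $\varphi$ different voters $i$, some $c\in H$ satisfies $c\succeq_i b$. By (1), each of these voters has $w_i\ge x(A')-x(A)$. Summing gives the inequality of Definition 1. In both cases $A'$ is nonempty.

**Number of queries.** Let $N_f$ count the candidates whose counter ever equals $f$, and let $k=\lfloor f/4\rfloor$. For $f<4h$, Lemma 9 and (2) give
$$N_{f+1}\le R\cdot\frac{2j_k}{r_k}\,N_f\le\frac u{r_k}N_f\le\frac{N_f}{\sqrt{r_k}} .$$
Since $N_0\le M$ and $r_0r_1\cdots r_{k-1}=r_k/r_0$, it follows that
$$N_f\le M(r_0/r_k)^2\qquad(0\le f\le4h). \tag{3}$$
Each voter therefore answers at most
$$\sum_{f<4h}N_f\,j\,r_{\lfloor f/4\rfloor}^2\le4hj\,Mu^4\le Mu^5\le t$$
queries.

**Size of the output.** By (3), at most $Mu^4/Q^2\le u^2M/Q$ candidates reach counter $4h$. By (2), there are at most $4hRQ^2\le u^2M/Q$ leftovers in total.

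It remains to bound $|H|$. We selected at most $\varphi M$ witness sets, and each contains at least a $Q/(2M)$ fraction of $A$. Draw $\lceil(2M/Q)\ln(\varphi Q)\rceil$ independent uniform members of $A$. Each witness set is missed with probability at most $1/(\varphi Q)$, so some outcome misses at most $M/Q$ of them. Adding one member of each missed set shows that
$$|H|\le\frac MQ\bigl(2\ln(\varphi Q)+2\bigr)\le\frac MQ\bigl((4j+2)\ln u+2\bigr)\le\frac{u^2M}{Q}.$$
Here we used $M\ge Q$ and $u\ge20\varphi j$. Altogether, $|A'|\le3u^2M/Q\le t/Q\le t/F$. ∎

*Proof of Lemma 6.* Let $\beta=\beta(1/14)$, and let $M$ denote the current number of candidates. We use three $t$-query batch $\varphi$-reductions, each with $O(\varphi)$ voters.

- A *majority step* applies Lemma 2 to groups of size at most $g$. It leaves $\lceil M/g\rceil$ candidates, and is available if $M(g-1)/2\le t$.
- A *veto step* applies Lemma 5, with $\eta=1/14$ and $R=196\varphi$, to groups of size at most $\varphi$. It leaves $\lceil M/\varphi\rceil$ candidates, and is available if $M\le t/\beta$.
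- A *sifting step* applies Lemma 10.

By Lemma 1, it suffices to reach a single candidate in a bounded number of steps, using new voters for each. We stop as soon as one candidate remains.

If $t\le\max\{2^{13},2\beta\}$, a bounded number of majority steps with $g=2$ suffices. Otherwise, $\lceil\log(2\beta)\rceil$ such steps leave at most $\lceil t/(2\beta)\rceil\le t/\beta$ candidates. Veto steps are available from then on.

Let $F_2=t^{1/13}$ and $F_1=\min\{F_2,u(F_2)^6\}$. Both are at least 2. Since $\varphi\ge\log\log t$,
$$\log F_1\le6\log\bigl(20\varphi\lceil\log t\rceil\bigr)=O(\varphi).$$
Hence $u(F_1)=O(\varphi^2)$. As $\varphi\ge2$, there is an absolute integer constant $s$ with $u(F_1)^6\le\varphi^s$.

Perform $s+1$ veto steps. They leave at most $\lceil t/\varphi^{s+1}\rceil$ candidates. This number is either 1 or at most $t/\varphi^s\le t/u(F_1)^6$. In the latter case, sifting with $F_1$ leaves at most $t/F_1$ candidates. If $F_1<F_2$, this bound equals $t/u(F_2)^6$, and we sift again with $F_2$.

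At most $t/F_2=t^{12/13}$ candidates now remain. Majority steps with $g=\lfloor t^{1/13}\rfloor+1$ are therefore available, and twelve of them leave a single candidate. ∎
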